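# How much can copositivity cuts gain on a random graph?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze, Frommlet and Locatelli tighten the semidefinite bound θ' on the clique number by copositivity cuts, each derived from a graph with known clique number. On random graphs the gain of their heuristic fades as the order grows. We ask what the best possible choice of cuts could gain. Let $\theta_r$ be the bound obtained by adding all cuts from graphs with clique number at most $r$. With high probability, the following holds for $G(n,p)$ with $p$ bounded away from 1. If $r\ge2$ is fixed and $np^{(r+2)/2}\ge\log n$, then $\theta_r$ has order $\min\{\sqrt{np},\,np^{(r+2)/2}\}$, and polynomially many sampled cuts attain this order. If $r$ is fixed and $n^{-1/(r+1)}\ll p\ll1/\log n$, then $\theta_r=(1-o(1))\theta'$. If $p$ is constant and $r$ is asymptotically a fixed fraction $\alpha\in(0,1)$ of the clique number, then $\theta_r=n^{\min\{1/2,\,1-\alpha\}+o(1)}$.

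**Keywords:** Maximum Clique Problem, Semidefinite Programming, Copositivity Cuts, Random Graphs.

## 1 Introduction

Let $G$ be a simple graph on a set $V$ of $n$ vertices, and let $\omega(G)$ be its clique number. Two standard upper bounds on $\omega(G)$ are values of semidefinite programs (SDPs): Lovász' number $\theta$ [17] and its refinement $\theta'$ [18, 22]. Bomze, Frommlet and Locatelli [6] observed that every graph with known clique number supplies a valid inequality for the program defining $\theta'$, which they call a *copositivity cut*. They search heuristically for violated cuts among triangle-free and $K_4$-free graphs. On unstructured random graphs their gains shrank as $n$ grew from 50 to 150, and they proposed looking for better heuristics.

Is the search at fault, or are the cuts themselves too weak? To separate the two, we add *all* cuts from graphs with clique number at most $r$, and estimate the resulting bound on the random graph $G(n,p)$. For densities between $(\log n)^5/n$ and a constant below 1, the answer depends on $np^{r+1}$. If $r$ is fixed and this quantity tends to zero, a simple sampling rule improves $\theta'$ by an unbounded factor. If it tends to infinity, no choice of cuts gains more than a factor $4+o(1)$, and none gains more than $1+o(1)$ when also $p=o(1/\log n)$. At constant density, the exponent of the bound does not move until $r$ reaches half the clique number of the input graph.

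Section 2 recalls the cuts and states the results. Section 3 compares them with earlier work. Section 4 proves the two facts on $K_{r+1}$-free subgraphs behind the lower bound, and Section 5 describes the sampling rule behind the upper bound. Section 6 completes the proofs.

We use the following notation. $I_n$ is the identity matrix, $E_n$ the all-ones matrix, $u_S$ the indicator vector of $S\subseteq V$, and $A\bullet B=\operatorname{trace}(AB)$. The cones of positive-semidefinite and of nonnegative symmetric matrices are $\mathcal P^n$ and $\mathcal N^n$. Graphs are identified with their edge sets, so $|H|$ counts edges. $A_H$ is the adjacency matrix, padded with zeros to order $n$. $G[S]$ is the subgraph induced on $S$, and $b_r(G)$ is the largest number of edges in an $r$-partite subgraph of $G$. Logarithms are natural, and *w.h.p.* means with probability tending to 1 as $n\to\infty$.

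## 2 Adding all copositivity cuts

### 2.1 The bound $\theta_r$

With $Q_G=E_n-A_G$ we have

$$\theta'(G)=\max\{E_n\bullet X:\ Q_G\bullet X=1,\ X\in\mathcal P^n\cap\mathcal N^n\}.\tag{1}$$

The value is unchanged if $X$ is also required to vanish on the non-edges of $G$ [9]. A graph $H$ with vertex set $S\subseteq V$ gives the copositivity cut

$$A_H\bullet X\le\Big(1-\frac1{\omega(H)}\Big)\,u_S^\top Xu_S,\tag{2}$$

which is valid by the Motzkin–Straus theorem [19]. Let $\theta_r(G)$ be the value of (1) after adding (2) for all $S$ and all $H$ with $\omega(H)\le r$. Then

$$\omega(G)\le\theta_{r+1}(G)\le\theta_r(G)\le\theta'(G)\le\theta(G),$$

and the choice $H=G$ shows that $\theta_r(G)=\omega(G)$ for $r\ge\omega(G)$. The bounds produced by the heuristic in [6] are at least $\theta_3(G)$.

### 2.2 Results for random graphs

Let $G=G(n,p)$, where $p$ and $r$ may depend on $n$ subject to

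$$(\log n)^5/n\le p\le p_0<1,\qquad2\le r\le n,\tag{3}$$

with $p_0$ constant. In this range, w.h.p. [24]

$$\|A_G-\mathbb EA_G\|\le(2+o(1))\sqrt{np(1-p)}.\tag{4}$$

The matrix $I_n+(A_G-\mathbb EA_G)/(1-p)$ equals 1 on the diagonal and on the edges, so its largest eigenvalue bounds $\theta$. This gives the familiar estimate (cf. [15])

$$\theta(G)\le1+\frac{\|A_G-\mathbb EA_G\|}{1-p}\le(2+o(1))\sqrt{\frac{np}{1-p}}.\tag{5}$$

**Theorem 2.1** *There is an absolute constant $C$ such that, under (3), w.h.p.*

$$\frac{(1-o(1))\,np}{2\sqrt{np(1-p)}+r^C\,(p^{-r/2}+\log n)}\ \le\ \theta_r(G)\ \le\ 60\,np^{(r+2)/2}+240\,r\log n.$$

For fixed $r$ this leads to a threshold at $p=n^{-1/(r+1)}$.

**Theorem 2.2** *Let $r\ge2$ be fixed and assume (3). Then the following hold w.h.p.*

*(a) If $np^{(r+2)/2}\ge\log n$, then $\theta_r(G)=\Theta(\min\{\sqrt{np},\,np^{(r+2)/2}\})$. Otherwise $\theta_r(G)=O(\log n)$.*

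*(b) If $np^{r+1}\to0$, then $\theta_r(G)=o(\theta'(G))$.*

*(c) If $np^{r+1}\to\infty$, then $\theta_r(G)\ge(\frac14-o(1))\theta(G)$. If also $p\log n\to0$, then $\theta_r(G)=(1-o(1))\theta'(G)$.*

For constant $p$ the clique number is w.h.p. $(2+o(1))\log_{1/p}n$, and we measure $r$ against it.

**Theorem 2.3** *Fix $p,\alpha\in(0,1)$ and let $r=\lfloor2\alpha\log_{1/p}n\rfloor$. Then w.h.p.*

$$\theta_r(G)=n^{\min\{1/2,\,1-\alpha\}+o(1)}.$$

*If $\alpha<\frac12$, then w.h.p. $\theta_r(G)\ge(\frac14-o(1))\theta(G)$, and for $p=\frac12$ the constant $\frac14$ may be replaced by $\frac12$.*

## 3 Comparison with other bounds

The order of $\theta$ on random graphs is due to Juhász [15] and Coja-Oghlan [7]. Banks and Trevisan [4] treat $\theta'$ at constant average degree. Potechin and Xu [20] proved that w.h.p. $\theta(G(n,\frac12))=(1+o(1))\sqrt n$.

Let $\vartheta^{(k)}$ be the hierarchy of de Klerk and Pasechnik [9], written for cliques. Theorem 3.1 of [6] gives $\theta_r\ge\vartheta^{(r-1)}$ for $r\le8$. The same argument now works for all $r$, since Baek and Vargas [2] proved the conjecture on which it depends. Lasserre's hierarchy is at least as tight as $\vartheta^{(k)}$ [12]. The sum-of-squares lower bound of [5] therefore yields $\theta_r(G(n,\frac12))\ge n^{1/2-o(1)}$ for $r=o(\log n)$. This is the best earlier estimate that we can extract from the literature. Theorem 2.3 raises it to $(\frac12-o(1))\sqrt n$ and extends it to $r\le(1-\epsilon)\log_2n$, a range that is asymptotically best possible.

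Comparison with the hierarchies cannot give the right order in general, because their first level can already beat all the cuts.

**Corollary 3.1** *Fix $r\ge2$ and let $p=n^{-1/(r+1)}$. Then w.h.p. $\theta_r(G)/\vartheta^{(1)}(G)=\Omega(n^{1/(2r+2)})$.*

**Proof.** Every graph with an edge satisfies $\vartheta^{(1)}(G)\le1+\max_v\theta'(G[N(v)])$, where $N(v)$ is the neighbourhood of $v$ [9, 12]. W.h.p. all neighbourhoods have $(1+o(1))np$ vertices, and each induces a random graph of density $p$.

By Talagrand's inequality [23], a convex $L$-Lipschitz function of independent 0–1 variables deviates from its median by more than $t$ with probability at most $4\exp(-t^2/4L^2)$. Applied to the norm in (4) and (5), this shows that w.h.p. $\theta'(G[N(v)])=O(p\sqrt n)$ for all $v$. By Theorem 2.2(a), $\theta_r(G)=\Theta(\sqrt{np})$. □

Our lower bound rests on Turán's theorem in random graphs. For fixed $r$, its approximate form is due to Conlon and Gowers [8] and Schacht [21], and its exact form to DeMarco and Kahn [10]. Container methods for growing cliques are developed in [3]. Neither form is enough here. A cut can tolerate a relative error of only about $1/\theta_r$, and it may live on any subset of $V$, including those where the exact theorem fails. We need an error linear in $|S|$ for all $S$ at once. The closest result we know is that of Allen, Böttcher, Kohayakawa and Roberts [1]: spanning triangle-free subgraphs of large minimum degree are $O(n/p)$ edges away from bipartite.

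## 4 Two results on $K_{r+1}$-free subgraphs

In this section $0<p\le1$ and $r\ge2$ are arbitrary, and $s_0=p^{-(r+2)/2}$. We use three facts repeatedly.

The first is Janson's inequality [13]. Let pairs $e$ be present independently with probabilities $p_e$, and give weights $\mu_K>0$ to some nonempty sets $K$ of pairs with $p_e>0$. Then

$$\mathbb P(\text{no }K\text{ is present})\le\exp\Big(-\frac{(\sum_K\mu_K)^2}{2\Lambda}\Big),\qquad\Lambda=\sum_{K\cap K'\ne\emptyset}\mu_K\mu_{K'}\prod_{e\in K\cap K'}p_e^{-1}.\tag{6}$$

The sum is over ordered pairs, including $K=K'$. This weighted form follows from the usual one by repeating $K$ in proportion to $\mu_K/\prod_{e\in K}p_e$, and continuity.

Second, a binomial variable $Y$ satisfies

$$\mathbb E\exp(\lambda(Y-\mathbb EY))\le\exp(\lambda^2\,\mathbb EY)\qquad(|\lambda|\le1).\tag{7}$$

Third, since $\binom t2-1=(t-2)(t+1)/2$,

$$\sum_{t=2}^{r+1}\xi^tp^{-\binom t2}\le\frac{2\xi^2}p\qquad\text{if }0\le\xi s_0\le\tfrac12.\tag{8}$$

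### 4.1 Approximate stability

A *weighted graph* is a symmetric matrix $y$ with zero diagonal and entries in $[0,1]$. Let $\phi(y)$ be the total weight of all pairs, plus the least weight inside the classes of a partition into $r$ possibly empty classes. Füredi [11] showed that $\phi(H)\le(1-\frac1r)s^2/2$ for $K_{r+1}$-free graphs on $s$ vertices. We randomize the degree argument of Erdős that he used.

**Lemma 4.1** *Let $\gamma>0$, and let $y$ be a weighted graph on at most $s$ vertices with*

$$\phi(y)>\Big(1-\frac1r\Big)\frac{s^2}2+(r+3)\gamma s^2.\tag{9}$$

*Then there is a random set $K$ of $r+1$ vertices such that every vertex set $T$ satisfies*

$$\mathbb P(T\subseteq K)\le\Big(\frac{r+1}{\gamma s}\Big)^{|T|}\prod_{e\in\binom T2}y_e.$$

**Proof.** Write $|w|$ for the sum of the entries of a vector $w$, and let $w_0$ be the all-ones vector. As long as $|w_{i-1}|\ge\gamma s$, order the vertices by decreasing value of $yw_{i-1}$, and draw $v_i$ from the first $\gamma s$ units of the mass $w_{i-1}$. Put $w_i(v)=w_{i-1}(v)y_{v_iv}$. Given the past, $v_i=v$ has probability at most $(\gamma s)^{-1}\prod_{a<i}y_{v_av}$. If the process always reaches $v_{r+1}$, then $K=\{v_1,\dots,v_{r+1}\}$ works: sum over the at most $(r+1)^{|T|}$ placements of $T$ in the sequence.

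Suppose instead that some run has $|w_k|<\gamma s$ with $k\le r$. Put $z_i=w_{i-1}-w_i$ for $i\le k$. The entry of $yw_{i-1}$ at $v_i$ is $|w_i|$, and the vertices with a larger entry have $w_{i-1}$-mass at most $\gamma s$. Hence

$$z_i^\top yw_{i-1}\le|z_i||w_i|+\gamma s^2.$$

Independently put each vertex $v$ in class $i$ with probability $z_i(v)$. With the remaining probability $w_k(v)$, call it exceptional and put it in class 1. In the upper bound on $\phi(y)$ given by this partition, pairs with an exceptional end contribute at most $2\gamma s^2$ in expectation. The other pairs contribute

$$\sum_{i\le a}z_i^\top yz_a\le\sum_iz_i^\top yw_{i-1}\le\sum_{i<a}|z_i||z_a|+(r+1)\gamma s^2.$$

Since $\sum_{i<a}|z_i||z_a|\le(1-\frac1r)s^2/2$, this contradicts (9). □

For fixed $r$, the next theorem is a form of the known stability theorem for random graphs [8]. We prove it because we need polynomial dependence on $r$. The device of conditioning on the edges at a few vertices, to make the remaining edges nearly independent, is taken from Kozma, Meyerovitch, Peled and Samotij [16].

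**Theorem 4.2** *Let $0<\gamma\le1/(100r)$ and $s\ge\gamma^{-14}s_0$. With probability at least $1-\exp(-\gamma^2ps^2/4)$, every $K_{r+1}$-free subgraph $H$ of $G(s,p)$ satisfies*

$$\phi(H)\le\Big(1-\frac1r\Big)\frac{ps^2}2+(r+6)\gamma ps^2.\tag{10}$$

**Proof.** Suppose the statement fails with probability $\exp(-\kappa)$, where $\kappa\le\gamma^2ps^2/4$. Draw $G$ from $G(s,p)$ conditioned on failure. Draw $H$ uniformly among its $K_{r+1}$-free subgraphs that violate (10). The law of $H$ is invariant under vertex permutations. Put

$$N=\tbinom s2,\qquad m=\lceil\gamma^{-4}s_0\rceil,\qquad J=\lceil5\gamma^{-7}\rceil,$$

so that $Jm\le\gamma^2s/8$.

*Step 1: conditioning.* Let $H_e$ indicate the event $e\in H$, and let $Z_j$ be the set of edges of $H$ meeting $\{1,\dots,j\}$. For a pair $e$ avoiding these vertices, consider the conditional entropy $h_j=\operatorname{Ent}(H_e\mid Z_j)$. It does not depend on $e$ and is nonincreasing in $j$.

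Let $\bar p=\mathbb EH_e$. Any fixed graph $H_0$ satisfies $\mathbb P(H=H_0)\le\exp(\kappa)p^{|H_0|}$, so $\operatorname{Ent}(H)\ge N\bar p\log(1/p)-\kappa$. Also $h_0\le\bar p+\bar p\log(1/\bar p)$. With $N'=\binom{s-j}2$, subadditivity gives $\operatorname{Ent}(H)\le(N-N')h_0+N'h_j$. Hence

$$N'(h_0-h_j)\le Nh_0-\operatorname{Ent}(H)\le N\bar p\,\big(1+\log(p/\bar p)\big)+\kappa\le Np+\kappa\le ps^2.$$

Thus $h_0-h_{Jm}\le10p$, and we can fix $j\le(J-1)m$ with $h_j-h_{j+m}\le10p/J$. Write $Z=Z_j$ and $V'=\{j+1,\dots,s\}$. For pairs $e$ in $V'$, put $x_e=\mathbb P(e\in H\mid Z)$ and $y_e=\min\{1,x_e/p\}$.

For an $m$-set $W\subseteq V'$, consider the random graph on $W$ with independent edges of probabilities $x_e$. Let $\pi(Z,W)$ be the probability that it is $K_{r+1}$-free. The law of $H[W]$ given $Z$ is supported on $K_{r+1}$-free graphs, so its relative entropy with respect to this product law is at least $\log(1/\pi)$. Therefore

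$$\mathbb E\log\frac1{\pi(Z,W)}\le\binom m2h_j-\operatorname{Ent}(H[W]\mid Z)\le\binom m2(h_j-h_{j+m})\le\gamma^7pm^2.\tag{11}$$

The middle inequality follows from the chain rule and symmetry. Indeed, for $e\in\binom W2$, the edges meeting $\{1,\dots,j\}\cup(W\setminus e)$ determine both $Z$ and the rest of $H[W]$.

*Step 2: $y$ rarely satisfies (9).* Fix a value of $Z$ for which (9) holds. Let $\mu$ be the law of the set $K$ from Lemma 4.1, and put $k=r+1$. Choose $W$ uniformly, and let $\rho_t$ be the probability that it contains a given $t$-set. Then $\rho_{2k-t}\le\rho_k\rho_{k-t}\le\rho_k^2(2s/m)^t$ for $t\le k$.

Apply (6) to the edge sets of the cliques $K\subseteq W$, with weights $\mu_K$ and probabilities $py_e\le x_e$. This gives $\log(1/\pi)\ge a_W^2/(2\Lambda_W)$, where $a_W=\sum_{K\subseteq W}\mu_K$ and $0/0=0$. We have $\mathbb E_Wa_W=\rho_k$. Summing over sets $T$ with $\mathbb P(T\subseteq K)>0$, we also have

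$$\mathbb E_W\Lambda_W\le\rho_k^2\sum_{t=2}^k\Big(\frac{2s}m\Big)^t\sum_{|T|=t}\frac{\mathbb P(T\subseteq K)^2}{\prod_{e\in\binom T2}py_e}\le\rho_k^2\sum_{t=2}^k\xi^tp^{-\binom t2},\qquad\xi=\frac{2k^2}{\gamma m}.$$

Here Lemma 4.1 bounds one factor of the square, and $\sum_{|T|=t}\mathbb P(T\subseteq K)\le k^t$. Since $\xi\le1/(2\gamma^3m)$, inequality (8) applies. By Cauchy–Schwarz,

$$\mathbb E_W\log\frac1\pi\ge\frac{(\mathbb E_Wa_W)^2}{2\,\mathbb E_W\Lambda_W}\ge\frac p{4\xi^2}\ge\gamma^6pm^2.$$

Comparison with (11) shows that (9) has probability at most $\gamma$. As $\phi(y)\le s^2$ always,

$$\mathbb E\phi(y)\le\Big(1-\frac1r\Big)\frac{s^2}2+(r+4)\gamma s^2.\tag{12}$$

*Step 3: from $y$ back to $H$.* Let $R=R(Z)$ be the set of pairs in $V'$ with $x_e>p$, and put $U=|Z|+|G\cap R|-p|R|$. Then $\mathbb EU\ge\mathbb E[\,|Z|+\sum_e(x_e-py_e)]$.

Sum over the possible values $z$ of $Z$. The event $Z=z$ implies $z\subseteq G$, and $z$ is disjoint from $R(z)$. Removing the conditioning on failure and using (7), we get

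$$\mathbb E\exp(\gamma U)\le\exp(\kappa+\gamma^2pN)\sum_z(2p)^{|z|}\le\exp(\kappa+\gamma^2pN+2pjs)\le\exp(\gamma^2ps^2).$$

By Jensen's inequality, $\mathbb EU\le\gamma ps^2$. Evaluate $H$ on an optimal partition for $y$, extended arbitrarily to the first $j$ vertices. This partition depends only on $Z$, so $\mathbb E\phi(H)\le p\,\mathbb E\phi(y)+2\,\mathbb EU$. By (12), this is at most the right side of (10). But $H$ always violates (10), a contradiction. □

### 4.2 A linear error term on every vertex set

We need two routine lemmas. The thinning argument in the first, and the Rödl–Ruciński deletion argument in the second, follow [14, Chapter 2]. Now $G=G(n,p)$ and $r\le n$.

**Lemma 4.3** *Let $\mu$ be a probability distribution on nonempty sets of at most $r^2$ pairs, with $\Lambda$ as in (6) for $p_e=p$. Let $R$ be a set of pairs. The probability that $R\subseteq G$, and that deleting at most $f$ edges of $G$ can destroy all sets in the support of $\mu$, is at most $p^{|R|}r^{2f}\exp(-1/(8\Lambda))$.*

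**Proof.** The first event is increasing and the second decreasing. By Harris' inequality it suffices to treat $R=\emptyset$. Delete each edge of $G$ independently with probability $r^{-2}$. On the second event, this destroys all the sets with probability at least $r^{-2f}$. The resulting graph is $G(n,p(1-r^{-2}))$, for which $\Lambda$ grows by a factor of at most $(1-r^{-2})^{-r^2}\le4$. Apply (6). □

**Lemma 4.4** *Let $0<\delta\le1$. With probability $1-O(n^{-3})$, the following hold for all nonempty $S\subseteq V$, with $s=|S|$, and all $U,B\subseteq S$.*

*(a) The set $R$ of pairs with one end in $U$ and the other in $B$ satisfies*

$$\big||G\cap R|-p|R|\big|\le\delta p|R|+6s\log n/\delta.$$

*(b) One can delete at most $20r^2s\log n$ edges so that, for each $2\le t\le r$, at most $2|B|^2(sp^2)^t$ triples $(v,v',T)$ remain in which $v\ne v'$ lie in $B$ and $T\subseteq S\setminus B$ is a $t$-set of common neighbours of $v$ and $v'$.*

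**Proof.** By (7) with $\lambda=\pm\delta$, part (a) fails for given sets with probability at most $2n^{-6s}$.

For (b), fix $t$, and put $a=|B|^2(sp^2)^t$ and $k=\lceil9s\log n\rceil$. Suppose more than $2a$ triples survive every deletion of at most $2tk$ edges. Then there are more than $(2a)^k$ sequences of $k$ edge-disjoint triples. The expected number of such sequences is at most $a^k$, so this has probability at most $2^{-k}\le n^{-6s}$.

Finally, sum over $s$, $t$ and the at most $(4n)^s$ choices of $S,U,B$. □

The division into low and high degrees in the next proof follows DeMarco and Kahn [10].

**Theorem 4.5** *Let $D=(1000r)^{750}(p^{-r/2}+\log n)$. With probability $1-O(n^{-3})$, where the implied constant is absolute, every $S\subseteq V$ and every $K_{r+1}$-free $H\subseteq G[S]$ satisfy*

$$|H|\le b_r(G[S])+D|S|.$$

**Proof.** Put $\ell=1000r$, $\varepsilon=\ell^{-10}$, $\delta=\ell^{-50}$ and $\gamma=\delta/\ell$. Assume the conclusions of Lemma 4.4. Assume also that of Theorem 4.2 in every $G[S]$ whose order $s$ satisfies $ps\ge D/2$. Such sets have $s\ge\ell^{750}s_0/2\ge\gamma^{-14}s_0$, and the total failure probability is at most $\sum_sn^s\exp(-\gamma^2Ds/8)=O(n^{-3})$.

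Let $(S,H)$ be a counterexample and $s=|S|$. Choose a partition $V_1,\dots,V_r$ of $S$ for which the set $F$ of edges of $H$ inside classes is smallest. Put $f=|F|$, and let $M$ be the set of edges of $G[S]\setminus H$ between classes. Since $|H|-f+|M|\le b_r(G[S])$,

$$f>|M|+Ds.$$

The error term $\eta=6s\log n/\delta$ is at most $\delta^3Ds$. Thus $Ds<|G[S]|\le ps^2+\eta$ forces $ps\ge D/2$. By Lemma 4.4(a), $|G[S]|$ and $\sum_i|G[V_i]|$ are within $\delta ps^2$ of $ps^2/2$ and $p\sum_i|V_i|^2/2$, respectively.

We have $|H|>b_r(G[S])\ge(1-\frac1r)|G[S]|$ and $\phi(H)=|H|+f$. So (10) gives $f\le2\delta ps^2$. Moreover $\sum_i|G[V_i]|\le|G[S]|/r+f$, whence $\sum_i(|V_i|-s/r)^2\le8\delta s^2$. In summary,

$$ps\ge D/2,\qquad Ds<f\le2\delta ps^2,\qquad|V_i|\ge s/(2r).\tag{13}$$

Fix $S$, the partition and $f$ subject to (13). In each of two cases we show that a counterexample with these data forces an event of probability at most $2^s\exp(-2f)$. Since $(nr)^s2^{s+1}\le\exp(f)$, summing over all data then gives $O(n^{-3})$.

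Put $\Delta=\varepsilon ps$, and let $B$ be the set of vertices of $F$-degree greater than $\Delta$.

*Case 1: at least $f/2$ edges of $F$ avoid $B$.* For $i\ge1$ put $d_i=2^{1-i}\Delta$, and let $B_i$ be the set of vertices with $F$-degree in $(d_i/2,d_i]$. Let $F_i$ consist of the edges of $F$ whose end of larger degree lies in $B_i$. The sets $F_i$ with $d_i\le D/2$ contain at most $Ds/4<f/4$ edges altogether. Hence some $i$ has $d:=d_i>D/2$ and $|F_i|\ge2^{-i/2}f/10$.

Put $L=ps/d=2^{i-1}/\varepsilon$. One class, say $V_1$, contains a set $F'\subseteq F_i$ with $|F'|\ge|F_i|/r\ge f/\sqrt L$. This set has maximum degree at most $d$, all its edges meet $B_i$, and $|B_i|\le4f/d$.

Choose an edge of $F'$ and one vertex from each of $V_2,\dots,V_r$, uniformly and independently. Let $K$ consist of all pairs among these $r+1$ vertices except the chosen edge. Since $H$ is $K_{r+1}$-free, no such $K$ lies in $G\setminus M$.

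Two independent choices agree in exactly $j$ of the classes $V_2,\dots,V_r$ with probability at most $\zeta^j$, where $\zeta=2r^2/s$. Their edges from $F'$ share exactly one vertex with probability at most $2d/|F'|$, and coincide with probability $1/|F'|$. Therefore

$$\Lambda\le\sum_{j=2}^{r-1}\zeta^jp^{-\binom j2}+\frac{2d}{|F'|}\sum_{j=1}^{r-1}\zeta^jp^{-\binom{j+1}2}+\frac1{|F'|}\sum_{j=1}^{r-1}\zeta^jp^{-j(j+3)/2}.$$

Since $\zeta s_0\le\frac12$, the three sums are at most $2\zeta^2/p$, $2\zeta/p$ and $2\zeta s_0$. Using $|F'|\le sd$ and $ps_0\le d$, we obtain

$$\Lambda\le\frac{11r^4d}{ps|F'|}\le\frac{11r^4}{f\sqrt L}.$$

There are at most $2^s$ choices for $B_i$, and at most $4fL/p$ pairs in $S$ meet it. Given $B_i$, the sum of $p^{|F'|}$ over the possible $F'$ is thus at most $\sum_{k\le f}(4fL)^k/k!\le(12L)^f$. Apply Lemma 4.3 with $R=F'$. For this $i$, the probability is at most

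$$2^s\Big[12Lr^2\exp\Big(-\frac{\sqrt L}{88r^4}\Big)\Big]^f\le2^sL^{-f},$$

because $L\ge\ell^{10}$. The sum over $i$ is at most $2^s\exp(-2f)$.

*Case 2: more than $f/2$ edges of $F$ meet $B$.* Lemma 4.4(a) gives $f/2\le2p|B|s+\eta$. Hence

$$\varepsilon f/8\le|B|\Delta\le2f.$$

By minimality of $F$, every $v\in B$ has more than $\Delta$ neighbours in $H$ in *every* class. Discard the edges of $G[B]$ and those specified by Lemma 4.4(b). By (13), their number is at most

$$p|B|^2+\eta+20r^2s\log n\le4\delta\varepsilon^{-2}|B|\Delta+\delta f\le|B|\Delta/8.$$

The set $B'$ of vertices of $B$ that lose at most $\Delta/2$ edges therefore satisfies $|B'|\ge|B|/2\ge f/(16ps)$. Put $d=\lceil\Delta/2\rceil$. For $v\in B'$ and each $i$, choose a $d$-set $N_i(v)\subseteq V_i\setminus B$ joined to $v$ by undiscarded edges of $H$. Let $R$ be the set of these $rd|B'|$ distinct edges.

Choose $v\in B'$ uniformly, and then $x_i\in N_i(v)$ uniformly and independently. Let $K$ consist of all pairs among $x_1,\dots,x_r$. Again no such $K$ lies in $G\setminus M$.

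For a $t$-set $T$, let $c(T)$ count the $v\in B'$ with $T\subseteq\bigcup_iN_i(v)$. The event $T\subseteq\{x_1,\dots,x_r\}$ has probability at most $c(T)/(|B'|d^t)$. By Lemma 4.4(b),

$$\sum_{|T|=t}c(T)^2\le|B'|(rd)^t+2|B|^2(sp^2)^t.$$

Consequently

$$\Lambda\le\frac1{|B'|}\sum_{t=2}^r\Big(\frac rd\Big)^tp^{-\binom t2}+8\sum_{t=2}^r\Big(\frac4{\varepsilon^2s}\Big)^tp^{-\binom t2}\le\frac{2r^2p^{-r/2}}{|B'|d^2}+\frac{256}{\varepsilon^4ps^2}.$$

For the first sum we used that its $t$-th term is at most $(r/d)(rp^{-r/2}/d)^{t-1}$, with $rp^{-r/2}/d\le\frac12$. For the second we used (8). It follows that

$$f\Lambda\le\frac{128r^2s_0}{\varepsilon^2s}+\frac{512\delta}{\varepsilon^4}\le\ell^{-9}.$$

This inequality depends only on the sets $B'$ and $N_i(v)$, so we may restrict the union bound to choices satisfying it. We have $\binom sdp^d\le(6/\varepsilon)^d$ and $d|B'|\le2f$. The sum of $p^{|R|}$ over these choices is therefore at most $2^s(6/\varepsilon)^{2rf}$. Lemma 4.3 bounds the probability by

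$$2^s\big[(6/\varepsilon)^{2r}r^2\exp(-\ell^9/8)\big]^f\le2^s\exp(-2f).\qquad\square$$

## 5 Finding cuts: a sampling rule

The following rule has one parameter $q\in(0,1]$. It does not look at a solution of (1).

**Sampling rule**

**Step 1** Put each vertex into $S$ independently with probability $q$.

**Step 2** Remove from $G[S]$ every edge that lies in a $K_{r+1}$ of $G[S]$. Call the result $H$.

**Step 3** Return the inequality $A_H\bullet X\le(1-\frac1r)u_S^\top Xu_S$.

Since $\omega(H)\le r$, the returned inequality follows from (2) for nonnegative $X$.

**Theorem 5.1** *Let $G$ be any graph in which each edge lies in at most $\tau$ copies of $K_{r+1}$, where $\tau\ge1$. Put $q=(2r\tau)^{-1/(r-1)}$. Then*

$$\theta_r(G)\le1+2(r-1)/q\le1+8(r-1)\tau^{1/(r-1)}.$$

*With probability $1-O(1/n)$, the cuts from $\lceil10^4r^2q^{-2}\log n\rceil$ independent runs of the rule already reduce the value of (1) to at most $1+4(r-1)/q$.*

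**Proof.** Given that both its ends are in $S$, an edge is removed with probability at most $\tau q^{r-1}=1/(2r)$. Let $X$ be feasible for $\theta_r$, and put $c=A_G\bullet X=E_n\bullet X-1$. The entries of $X$ on the diagonal and the non-edges are nonnegative and sum to 1. Taking expectations in Step 3 therefore gives

$$\Big(1-\frac1{2r}\Big)q^2c\le\Big(1-\frac1r\Big)(q+q^2c),\tag{14}$$

that is, $c\le2(r-1)/q$. Also $(2r)^{1/(r-1)}\le4$.

For the last claim, average over the runs instead. By Chernoff's bound, with probability $1-O(1/n)$ all frequencies of vertices in $S$, pairs in $S$, and edges in $H$ are within a factor $1\pm1/(10r)$ of their means. Inserting these factors into (14) gives $c\le4(r-1)/q$. □

## 6 Proofs of the results for random graphs

### 6.1 The two bounds

**Proof of Theorem 2.1.** *Upper bound.* Fix a pair $e$. Let $Y$ count the $(r-1)$-sets $T\subseteq V\setminus e$ for which all pairs in $T\cup e$, except possibly $e$, are edges. Put $k=\lceil3\log n\rceil$.

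Condition on fewer than $k$ given sets having this property. They cover at most $kr$ vertices. A further set with $i$ uncovered vertices needs at least $i(2r+1-i)/2\ge i(r+2)/2$ new edges. So the conditional mean of $Y$ is at most

$$\sum_{i=0}^{r-1}\frac{(kr)^{r-1-i}\,(np^{(r+2)/2})^i}{(r-1-i)!\,i!}=\frac{(kr+np^{(r+2)/2})^{r-1}}{(r-1)!}=:a.$$

Thus $\mathbb EY^k\le a^k$ and $\mathbb P(Y>\mathrm ea)\le n^{-3}$. W.h.p. Theorem 5.1 applies with $\tau=\mathrm ea$. Using $(r-1)!\ge((r-1)/\mathrm e)^{r-1}$, we get

$$\theta_r(G)\le1+8\mathrm e^2(kr+np^{(r+2)/2}),$$

which implies the stated bound.

*Lower bound.* W.h.p. Theorem 4.5 holds with every $k\in\{2,\dots,r\}$ in place of $r$. Its constant $D$ increases with $r$, so we may use the same $D$ throughout. Let $-\lambda$ be the least eigenvalue of $A_G$. Take the matrix $X_0=\lambda I_n+A_G\in\mathcal P^n\cap\mathcal N^n$ underlying Hoffman's bound, and put

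$$X=X_0+4DI_n.$$

Let $H$ be any graph on $S\subseteq V$ with $\omega(H)=k\le r$. The cut is trivial for $k=1$, so let $k\ge2$. Let $S_1,\dots,S_k$ be a partition attaining $b_k(G[S])$. The quadratic form of $X_0$ is convex, so

$$2b_k(G[S])=u_S^\top X_0u_S-\sum_iu_{S_i}^\top X_0u_{S_i}\le\Big(1-\frac1k\Big)u_S^\top X_0u_S.$$

Theorem 4.5, applied to $H\cap G$, now gives

$$A_H\bullet X=2|H\cap G|\le\Big(1-\frac1k\Big)u_S^\top X_0u_S+2D|S|\le\Big(1-\frac1k\Big)u_S^\top Xu_S.$$

So $X$ satisfies all the cuts. Dividing it by $Q_G\bullet X=n(\lambda+4D)$ yields

$$\theta_r(G)\ge1+\frac{2|G|}{n(\lambda+4D)}.\tag{15}$$

W.h.p. $2|G|=(1+o(1))n^2p$, and $\lambda\le(2+o(1))\sqrt{np(1-p)}$ by (4). Since $r\ge2$, we have $4(1000r)^{750}\le r^C$ for an absolute constant $C$. □

For fixed $r$ the parameter used above satisfies $1/q=O(n)$. In the first case of Theorem 2.2(a), polynomially many runs of the sampling rule therefore attain the order of $\theta_r$. The sampled sets have about $p^{-(r+2)/2}$ vertices.

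### 6.2 The thresholds

To compare $\theta_r$ sharply with $\theta'$, we need to know that $X_0$ is nearly optimal when $p$ is small. The constant below is the one found in [4] for large constant degree. We give a standard resolvent argument for our range.

**Lemma 6.1** *If (3) holds and $p\log n\to0$, then w.h.p. $\theta'(G)\le(\frac12+o(1))\sqrt{np}$.*

**Proof.** Put $d=np$ and $Y=(A_G-\mathbb EA_G)/\sqrt d$. Fix $z>2$, and let $R=(zI_n+Y)^{-1}$ and $g=(z-\sqrt{z^2-4})/2$, so that $g=1/(z-g)$. Let $R^{(i)}$ and $R^{(ij)}$ be the corresponding inverses after deleting the indicated rows and columns. Write $y_i$ for the $i$-th column of $Y$, restricted accordingly.

By (4), w.h.p. all these inverses are positive definite with norm $O(1)$, and $\|y_i\|_2=O(1)$. By Wigner's semicircle law and interlacing, $\operatorname{trace}R^{(i)}=(g+o(1))n$ for all $i$.

Schur's formula gives $1/R_{ii}=z-y_i^\top R^{(i)}y_i$. Given $R^{(i)}$, this quadratic form has mean $g+o(1)$. Its square root is a convex $O(d^{-1/2})$-Lipschitz function of the edge indicators at $i$. By Talagrand's inequality, w.h.p. $R_{ii}=g+o(1)$ for all $i$.

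If $w$ is independent of $y_i$, Bernstein's inequality gives, with probability $1-O(n^{-5})$,

$$|y_i^\top w|=O\big(\|w\|_2\sqrt{\log n/n}+\|w\|_\infty\log n/\sqrt d\big).$$

Applied to $y_j$ and the rows of $R^{(ij)}$, this shows $\|R^{(ij)}y_j\|_\infty=O(\log n/\sqrt d)$. Applied next to $y_i$ and $w=R^{(ij)}y_j$, it shows that w.h.p., for all $i\ne j$,

$$y_i^\top R^{(ij)}y_j=O\big(\sqrt{\log n/n}+(\log n)^2/d\big)=o(d^{-1/2}).$$

Schur's formula for the block $\{i,j\}$ reads

$$R_{ij}=-(Y_{ij}-y_i^\top R^{(ij)}y_j)(R_{ii}R_{jj}-R_{ij}^2).$$

Hence $R_{ij}=-(g^2+o(1))/\sqrt d$ on all edges.

Now fix $z'>z$, with corresponding $R'$ and $g'$. Then $R-R'\in\mathcal P^n$. Let $X$ be optimal in (1) and zero on the non-edges, so that its trace is 1. Then

$$0\le(R-R')\bullet X\le g-g'+o(1)-\frac{g^2-g'^2-o(1)}{\sqrt d}\,A_G\bullet X.$$

Thus $\theta'(G)=1+A_G\bullet X\le(1+o(1))\sqrt d/(g+g')$. Finally, $g+g'\to2$ as $z,z'\downarrow2$. □

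**Proof of Theorem 2.2.** Under (3) we have $\log n=o(\sqrt{np})$. Part (a) follows from Theorem 2.1 and (5).

For (b), the matrix $X_0$ shows that $\theta'(G)\ge(\frac12-o(1))\sqrt{np}$. The upper bound of Theorem 2.1 is $o(\sqrt{np})$, because $np^{(r+2)/2}=\sqrt{np}\cdot\sqrt{np^{r+1}}$.

In (c) we have $p^{-r/2}=o(\sqrt{np})$, so Theorem 2.1 gives

$$\theta_r(G)\ge\Big(\frac12-o(1)\Big)\sqrt{\frac{np}{1-p}}.\tag{16}$$

Compare this with (5) for the first claim, and with Lemma 6.1 for the second. □

**Proof of Theorem 2.3.** Here $p^{-r/2}=\Theta(n^\alpha)$ and $r^C=n^{o(1)}$. Theorem 2.1 and (5) give the exponent. If $\alpha<\frac12$, Theorem 2.1 again gives (16). Compare this with (5), or for $p=\frac12$ with the bound $\theta(G)\le(1+o(1))\sqrt n$ of [20]. □

## 7 Conclusion and outlook

On large random graphs in the range (3), the reach of copositivity cuts is set by the clique number of the cutting graphs. Triangle-free cuts gain an unbounded factor when $p\ll n^{-1/3}$, and $K_4$-free cuts when $p\ll n^{-1/4}$. Random sampling suffices to find them. Above these thresholds no search strategy gains more than a constant factor.

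Our constants are far too large to say anything about the orders tested in [6], although the trend agrees with the experiments there. The results also say nothing about structured instances such as cosums. Two questions remain open. For growing $r$, our bounds differ by a power of $r$, and we have not determined the right one. For constant $p$ and $r\le(1-\epsilon)\log_{1/p}n$, we expect $\theta_r=(1-o(1))\theta'$. We have proved this only up to a factor 4, or 2 when $p=\frac12$.
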